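# Look-Ahead in Prefiltered Principal Components: a cubic dimension threshold for multi-step regressions in Gaussian panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended factor-augmented vector autoregression (EFAVAR) estimates factors jointly with one autoregressive filter per series. Its consistency theory concerns one-step regressions, and permits surplus factors and a number of series $N$ exponential in a power of the sample size $T$. We ask how far this extends to direct multi-step regressions. In Gaussian models with independent idiosyncratic innovations, first-order filters and fixed sparsity, the suitably tuned Lasso fit is consistent in sample whenever $N\to\infty$ and $N=o(T^3)$. The exponent 3 cannot be raised. We give correctly specified models in which, once $N/T^3\to\infty$ with $\ln N=o(T)$, the surplus factors are correlated with future innovations and the fit is inconsistent for every tuning parameter. In one example a single surplus factor suffices. Estimating the filter is the cause: with the true filter there is no such threshold.

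**Keywords:** Factor-augmented Forecasting, Principal Component, Surplus Factors, Incidental Parameters, Lasso, Phase Transition

## 1 Introduction

### 1.1 Background

The number of factors in a large panel is rarely known, and it is common to fit too many. Several results support this practice.

- Stock and Watson (2002) show that surplus principal components are negligible in mean square under their normalization.
- Moon and Weidner (2015) give conditions under which surplus factors leave the limit distribution of finitely many regression coefficients unchanged.
- Barigozzi and Cho (2020) and Fan and Liao (2022) construct modified estimators that tolerate overestimation.
- Liao et al. (2026) prove that ordinary surplus components are nearly orthogonal to every direction independent of the noise. They assume serially independent errors and $N$ proportional to $T$.

Macroeconomic errors are serially correlated. Stock and Watson (2005) therefore estimate the factors together with an autoregressive filter for each series. Pang (2016) uses these factors as unpenalized regressors in a Lasso regression, which gives the EFAVAR forecast.

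### 1.2 Motivation

Theorem 2 of Pang (2016) states that the in-sample error of the one-step fit vanishes when $N=O(e^{T^a})$, the sparsity is $O(T^b)$ and $7a+2b<1$. Surplus factors are allowed. The method is then applied at horizons up to twelve.

At horizon one, the regression error is independent of the whole panel. At longer horizons it contains future innovations of the panel, and these have been used to estimate the factors. An extension therefore requires that the estimated factors do not anticipate those innovations.

Bias of this general kind is known for least squares with many regressors (Nickell (1981); Mikusheva and Sølvsten (2024)). Here only finitely many unpenalized regressors are used, but $N$ filter coefficients enter their construction.

### 1.3 Goals and contributions

Our first goal is an extension to all fixed horizons. Theorem 1 proves it for $N=o(T^3)$ in the Gaussian class of section 2. Compared with Liao et al. (2026), we obtain the required orthogonality with $N$ estimated filters and far beyond proportional growth, although for Gaussian errors only and without a rate.

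Our second goal is a matching lower bound when $N/T^3\to\infty$. Theorem 2 covers any heterogeneous law of nonnegative autoregressive coefficients bounded away from one, with a pervasive factor of small variance and a large fixed number of fitted factors. Theorem 3 needs only one surplus factor. We know of no earlier result that identifies this threshold.

Two earlier observations are close in spirit. Moon and Weidner (2015) point out that surplus components may be driven by estimation error in the coefficients. Onatski (2012) shows that principal components estimate weak factors inconsistently.

### 1.4 Layout

Section 2 gives the models, assumptions and estimates. Section 3 states the results, and section 4 concludes. All proofs are in the appendix.

## 2 Economic framework

### 2.1 Models

#### 2.1.1 Factor models

For $i=1,\dots,N$, let
$$X_{it}=\gamma_iX_{i,t-1}+\Lambda_i'F_t+\epsilon_{it},\qquad F_t=\Theta F_{t-1}+\eta_t ,\tag{1}$$
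where $F_t$ has dimension $r\ge1$.

#### 2.1.2 Forecasting models

Let $W_t$ stack $(X_s',y_s)'$ for $s=t,\dots,t-p+1$, and let $Z_t=(F_t',W_t')'$. The target follows
$$y_{t+1}=A'F_t+B'W_t+\varepsilon_{t+1}.\tag{2}$$
Iterating (1) and (2) gives the direct $h$-step model
$$y_{t+h}=\Omega_h'Z_t+e_t,\qquad \Omega_h=(A_h',B_h')',\tag{3}$$
where $e_t$ is a linear combination of innovations dated $t+1,\dots,t+h$.

### 2.2 Assumptions

**Assumptions 1 (A.1)**

(a) The variables $\epsilon_{it},\varepsilon_t\sim\mathsf N(0,1)$ and $\eta_t\sim\mathsf N(0,\Sigma_\eta)$ are all independent, and $\Sigma_\eta$ is positive definite.

(b) $|\gamma_i|\le\bar\gamma$ for some $\bar\gamma\in(0,1)$. The autoregressions of $F_t$ and $y_t$ are stable, and all processes are stationary.

(c) The loadings are uniformly bounded, and $\Lambda'\Lambda/N\to I_r$.

**Assumptions 2 (A.2)**

(a) $r,p,h,\Theta,\Sigma_\eta,A$ and the number $\hat r\ge r$ of fitted factors are fixed.

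(b) The nonzero entries of $B$ are fixed. They involve only $y$ and the series in a fixed finite set $\mathcal J$.

(c) $N,T\to\infty$ and $\ln N=o(T)$.

### 2.3 Estimates

#### 2.3.1 Factor estimates

The $T\times\hat r$ matrix $\widehat F$ is part of any measurable global minimizer of
$$\sum_{i=1}^N\sum_{t=1}^T\big(X_{it}-\tilde\gamma_iX_{i,t-1}-\tilde\Lambda_i'\tilde F_t\big)^2,\qquad |\tilde\gamma_i|\le1,\quad \tilde F'\tilde F/T=I_{\hat r}.\tag{4}$$
This is criterion (13) of Pang (2016) with one lag, restricted to the closure of the coefficient range assumed there.

#### 2.3.2 Forecast estimates

Stack (3) over $t=1,\dots,T-h$, and let $\widehat F^\circ$ be the corresponding rows of $\widehat F$. For $\lambda\ge0$, let $\widehat\Omega_h=(\widehat A',\widehat B')'$ minimize
$$T^{-1}\|y-\widehat F^\circ A-WB\|^2+2\lambda\|B\|_1 .$$
Put $\widehat Z=(\widehat F^\circ,W)$, and let $\Pi$ project onto the columns of $\widehat F^\circ$. Define
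$$\mathcal E_h(\lambda)=T^{-1}\|\widehat Z\widehat\Omega_h-Z\Omega_h\|^2,\qquad \mathcal L_h=T^{-1}\|\Pi e\|^2 .$$
The first quantity is the loss in Theorem 2(a) of Pang (2016). We call the second the *look-ahead*.

Since $A$ is unpenalized,
$$\widehat Z\widehat\Omega_h-Z\Omega_h=\Pi e+(I-\Pi)(W\widehat B-Z\Omega_h).\tag{5}$$
The two terms are orthogonal, so
$$\inf_{\lambda\ge0}\mathcal E_h(\lambda)\ge\mathcal L_h .\tag{6}$$
Lower bounds on $\mathcal L_h$ therefore apply to data-driven tuning as well.

## 3 Results

### 3.1 Consistency

**Theorem 1.** Suppose that *A.1* and *A.2* hold, together with at least one of the following:

(a) $N=o(T^3)$;

(b) $h=1$;

(c) $\hat r=r$;

(d) the coefficients $\tilde\gamma_i$ in (4) are fixed at their true values.

Then $\mathcal L_h\xrightarrow{p}0$, and $\mathcal E_h(\lambda_T)\xrightarrow{p}0$ whenever $\lambda_T\to0$ slowly enough.

The substance is case (a). The other cases show that a failure needs a longer horizon, a surplus factor and an estimated filter all at once.

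### 3.2 Lower bounds

Let $f_t=\theta f_{t-1}+\zeta_t$ be stationary, with independent standard normal $\zeta_t$. Our examples have $r=1$ and
$$F_t=\sigma f_t,\qquad y_{t+1}=f_t+\varepsilon_{t+1},\tag{7}$$
where $\sigma>0$ does not depend on $N$ or $T$. They satisfy the moment and identification assumptions of Pang (2016). The choice $N=T^4$ is allowed there for every $a>0$.

**Assumptions 3 (A.3)** All $\gamma_i\ge0$. The empirical law of $(\gamma_i,\Lambda_i)$ converges weakly to that of a pair $(\gamma,\Lambda)$ with
$$s_\gamma^2:=E\big[\Lambda^2\{\gamma-E(\Lambda^2\gamma)\}^2\big]>0 .$$

**Theorem 2.** Consider (7) with $\sigma^2=v/\hat r$. Suppose that *A.1–A.3* hold and $N/T^3\to\infty$.

(a) Let $\theta=0$, $h\ge2$ and $v>2s_\gamma^{-2}E[(1+\gamma)/(1-\gamma)]$. There are $c>0$ and $r_0$ such that $\Pr(\mathcal L_h\ge c)\to1$ for every fixed $\hat r\ge r_0$.

(b) There are $\theta\in(0,1)$, $v$, $\hat r$ and a two-point law of $\gamma$, with all $\Lambda_i=1$, such that $\Pr(\mathcal L_2\ge1/8)\to1$.

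Part (a) covers the laws of $\gamma_i$ and of the rescaled loadings in the simulations of Pang (2016), though with a smaller factor variance and more fitted factors. In part (b), the estimated factors explain at least one eighth of the variance of the next factor innovation.

**Theorem 3.** Consider (7) with $\sigma^2=2$, $0<|\theta|\le1/40$, $\gamma_i=0$, $\Lambda_i=1$ and $\hat r=2$. Suppose that *A.1* and *A.2* hold and $N/T^3\to\infty$. Then there is $c>0$ such that
$$\Pr\big(\max\{\mathcal L_2,\mathcal L_3\}\ge c\big)\to1 .$$

In this last model the errors are independent and identically distributed. By *Theorem 1(d)*, ordinary principal components have no asymptotic look-ahead there.

### 3.3 Interpretation

The mechanism behind *Theorem 2* can be described informally. The surplus factors mostly vary slowly and act like fixed effects, so they bias $\hat\gamma_i$ by about $-\hat r(1+\gamma_i)/T$.

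The average bias leaves serial correlation of order $1/T$ in the filtered errors. The variation of the bias across series leaves a faint trace of the lagged factor. The leading eigenvector of these two effects combined is a two-sided moving average of the factor.

Sampling noise in the criterion has order $\sqrt{T/N}$ per series. It hides effects of order $1/T$ as long as $N$ is of smaller order than $T^3$.

## 4 Conclusions

Within the Gaussian class studied here, in-sample consistency with surplus factors extends to multi-step regressions when $N=o(T^3)$, and can fail when $N/T^3\to\infty$. The exponential range available at horizon one thus shrinks to a cubic range. Usual macroeconomic panels lie well inside it.

Our results concern the global minimizer of (4) and the in-sample loss. We do not analyze a particular iterative algorithm, the out-of-sample forecast, or the boundary case $N\asymp T^3$.

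## Appendix: Proofs

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\psi_1}$ for the sub-exponential norm. The average over $i$ is written $\operatorname{avg}$, and $n=N+T$. The constants $c,C>0$ may change between lines. "With high probability" means with probability tending to one.

Let $F_{(k)}$ have rows $F_{t-k}'$, $t=1,\dots,T$, and let $F=F_{(0)}$. With high probability,
$$F'F\succeq cTI_r,\qquad \sum_{k\ge0}\bar\gamma^{k/2}\|F_{(k)}\|\le C\sqrt T .\tag{8}$$
Expectations are taken conditionally on a factor path satisfying (8), unless they concern the factor itself.

Let $S$ be the $T\times T$ lower shift matrix, $S_i=\sum_{k\ge1}\gamma_i^{k-1}S^k$ and $\omega_i=(1-\gamma_i^2)^{-1}$. Put
$$\xi_i=(\epsilon_{it})_{t=1}^T,\qquad x_i=F\Lambda_i+\xi_i,\qquad z_i=(X_{i,t-1})_{t=1}^T=\sqrt T\beta_i+\nu_i ,$$
where
$$\beta_i=T^{-1/2}\sum_{k\ge1}\gamma_i^{k-1}F_{(k)}\Lambda_i,\qquad \nu_i=S_i\xi_i+\sqrt{\omega_i}\,\xi_{i0}(1,\gamma_i,\dots,\gamma_i^{T-1})' .$$
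Here $\xi_{i0}$ is the standardized idiosyncratic initial value. The vectors $\Xi_i=(\xi_{i0},\xi_i)$ are independent standard normal, and $\|\beta_i\|\le C$.

For an orthogonal projection $P$ of rank $\hat r$, write
$$M=I-P,\qquad a_i=MF\Lambda_i,\qquad b_i=M\beta_i,\qquad D_i=\omega_i+\|b_i\|^2 .$$
The gain of series $i$ is
$$G_i(P)=\|\xi_i\|^2-\min_{|\gamma_i+\delta|\le1}\|M(x_i-\delta z_i)\|^2=\|P\xi_i\|^2-\|a_i\|^2-2a_i'\xi_i+\chi_i ,\tag{9}$$
where
$$\chi_i=\max_{|\gamma_i+\delta|\le1}(2\delta\pi_i-\delta^2d_i)\ge0,\qquad \pi_i=x_i'Mz_i,\qquad d_i=\|Mz_i\|^2 .$$
The projection $\widehat P$ onto the columns of $\widehat F$ maximizes $G=\sum_iG_i$. Let $\mathcal P_0$ be the set of $P$ with $MF=0$.

### Preparatory lemmas

**Lemma 1** Let $\delta_i=\hat\gamma_i-\gamma_i$, and let $\widetilde X$ have columns $x_i-\delta_iz_i$. With high probability,
$$G(\widehat P)\le Cn,\qquad \|\delta\|^2\le Cn/T,\qquad \|\widehat M\widetilde X\|^2\le Cn,\qquad \|\widehat MF\|^2\le C_0n/N .$$

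*Proof:* By Gaussian concentration and Chebyshev's inequality, the following hold with high probability:

- the matrices with columns $\xi_i$ and $\nu_i$ have norms at most $C\sqrt n$;
- $\|\nu_i\|,\|z_i\|\le C\sqrt T$ and $\nu_i'z_i\ge T/2$ for all $i$;
- $\sum_i(\xi_i'z_i)^2\le CNT$.

Let $P^*=I-M^*$ project onto the columns of $(\widehat F,F)$. From $\nu_i'M^*z_i\ge T/2-C\sqrt T\|P^*\nu_i\|$ we get $\|M^*z_i\|^2\ge cT-C\|P^*\nu_i\|^2$. Since $|\delta_i|\le2$ and $P^*$ has bounded rank,
$$0\le G(\widehat P)\le\sum_i\big\{\|P^*\xi_i\|^2+2\delta_i\xi_i'M^*z_i-\delta_i^2\|M^*z_i\|^2\big\}\le Cn+C\sqrt{nT}\|\delta\|-cT\|\delta\|^2 .$$
This proves the first two bounds, and then $\|\widetilde X-F\Lambda'\|\le C\sqrt n$.

Now $\widehat P$ is a leading singular projection of $\widetilde X$, and $\hat r\ge r$. Hence $\|\widehat M\widetilde X\|\le C\sqrt n$ and $\|\widehat MF\Lambda'\|\le C\sqrt n$. Finally use *A.1(c)*. □

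For each $i$, dropping the index on the right, put
$$R=MS_iM,\qquad \ell=(\gamma\omega^2+b'Rb)/D,$$
$$t_1=\operatorname{tr}R=-\operatorname{tr}PS_i,\qquad t_2=\operatorname{tr}R^2=\operatorname{tr}(PS_i)^2-2\operatorname{tr}PS_i^2 .$$
Define
$$H_i(P,\alpha)=-\|\alpha\|^2+\frac{(\alpha'b+t_1-2\ell)^2+2\alpha'Rb+t_2+4\ell^2}{D}-\frac{4b'R^2b+2\|Rb\|^2+(2+6\gamma^2)\omega^3}{D^2}.\tag{10}$$
Since $\|b\|^2/D\le1-c$, we have $H_i(P,\alpha)\le C-c\|\alpha\|^2$ and $|H_i(P,0)|\le C$.

The next lemma is an expansion of Bartlett type that is uniform in the projection. For expansions with an intercept or a trend, see van Giersbergen (2009).

**Lemma 2** Uniformly in $i$ and in $P$ with $\|MF\|\le C$, we have $\|G_i(P)\|_{\psi_1}\le C$ and
$$EG_i(P)=\hat r+1+T^{-1}H_i(P,\sqrt Ta_i)+O\big(T^{-3/2}+T^{-1/2}\|a_i\|^2\big).$$

*Proof:* Drop the index $i$.

(1). *Tail bounds.* The variable $\pi$ is a quadratic polynomial in $\Xi$. Its mean and the norm of its linear part are $O(\sqrt T)$, and its quadratic part has bounded operator norm. Thus
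$$\Pr(|\pi|>s)\le Ce^{-c\min(s^2/T,\,s)} .$$
The matrix $MS_i$ has at least $T-\hat r-1$ singular values above $1/2$. Hence $\Pr(d<cT)\le Ce^{-cT}$, and each fixed moment of $T/d$ is bounded for large $T$.

Use $\chi\le\pi^2/d$ for $s\le T$, and $\chi\le4|\pi|$ for $s>T$. This gives $\Pr(\chi>s)\le Ce^{-cs}$, which proves the first claim. Moreover, $\chi=\pi^2/d$ outside an event of probability $Ce^{-cT}$, and both are at most $\|Mx\|^2$. It remains to expand $E(\pi^2/d)$.

(2). *An exact formula.* Let $\rho=\sqrt d$, $V=Mz/\rho$ and $l=V'RV$. Differentiation in $\xi$ gives $\nabla V=(M-VV')S_i/\rho$. Therefore
$$\pi/\rho=(\xi'V-\operatorname{div}V)+\varphi,\qquad \varphi=a'V+(t_1-l)/\rho .$$
For functions with square-integrable weak derivatives, Gaussian integration by parts gives
$$E(\xi'V-\operatorname{div}V)^2=E\|V\|^2+E\operatorname{tr}(\nabla V)^2,\qquad E[(\xi'V-\operatorname{div}V)\varphi]=E\,\partial_V\varphi .$$
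The first identity is the second-order Stein formula (Bellec and Zhang (2021)). The required integrability follows from step (1). Here
$$\rho^2\operatorname{tr}(\nabla V)^2=t_2-2V'R^2V+l^2,\qquad \partial_V\rho=l,$$
$$\partial_VV=(RV-lV)/\rho,\qquad \partial_Vl=(\|RV\|^2+V'R^2V-2l^2)/\rho .$$
Collecting terms,
$$E\frac{\pi^2}{d}=1+E\,\frac{(\rho a'V+t_1-2l)^2+2\rho a'RV+t_2+4l^2-4V'R^2V-2\|RV\|^2}{\rho^2}.\tag{11}$$

(3). *Evaluation.* Put $\bar z=Mz/\sqrt T$. Up to errors $O(T^{-1/2})$ in every $L^k$,
$$\|\bar z\|^2=D,\qquad \bar z'R\bar z=b'Rb+\gamma\omega^2,$$
$$\bar z'R^2\bar z=b'R^2b+\gamma^2\omega^3,\qquad \|R\bar z\|^2=\|Rb\|^2+(1+\gamma^2)\omega^3 .$$
The constants are the corresponding stationary moments of the AR(1) noise; the projections change them by $O(1/T)$.

With $\alpha=\sqrt Ta$, we also have $\rho a'V=\alpha'b$ and $\rho a'RV=\alpha'Rb$, up to $O(T^{-1/2}\|\alpha\|)$ in every $L^k$. Substitute into (11), and then into (9). □

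Let $\kappa_i$ be $\xi_i'\nu_i/\sqrt T$ clipped to $[-\sqrt T,\sqrt T]$. It is uniformly sub-Gaussian and even in $\Xi_i$, and $E\kappa_i^2=\omega_i+O(1/T)$. Define
$$K_i(P)=\|P\xi_i\|^2+(b_i'\xi_i+\kappa_i)^2/D_i,\qquad K=\sum_iK_i .$$
Then $EK(P)=N(\hat r+1)+O(N/T)$ and $\|K_i(P)-K_i(Q)\|_{\psi_1}\le C\|P-Q\|$.

The projections have covering numbers at most $(C/u)^{CT}$ at radius $u\le1$. Bernstein's inequality and chaining (Talagrand (2014), chapter 2) therefore give
$$E\sup_P|K(P)-EK(P)|\le C(\sqrt{NT}+T).\tag{12}$$

When $r=1$, define for $P\in\mathcal P_0$
$$\Psi(P)=\max_{\alpha:\,P\alpha=0}\operatorname{avg}H_i(P,\Lambda_i\alpha).$$

**Lemma 3** Let $N\ge T^{5/4}$. There is $\widehat P_0\in\mathcal P_0$ with $\|\widehat P-\widehat P_0\|\xrightarrow{p}0$ such that:

(a) if $N=o(T^3)$, then $K(\widehat P_0)\ge\max_{\mathcal P_0}K-o_p(\sqrt{NT})$;

(b) if $N/T^3\to\infty$ and $r=1$, then $\Psi(\widehat P_0)\ge\max_{\mathcal P_0}\Psi-o_p(1)$.

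*Proof:* (1). *A uniform bound.* Let $Y_i$ be independent processes indexed by a set of projections, or of pairs of projections. Suppose that their Lipschitz constants have means at most $T^C$, and that pointwise $\|Y_i\|_{\psi_1}\le C$ and $\|Y_i\|_{L^2}\le s$.

By Cauchy–Schwarz, $E|Y_i|^k\le sC^kk!$ for $k\ge2$. Bernstein's inequality on a net of cardinality $e^{CT\ln T}$ gives
$$\sup\Big|\sum_i(Y_i-EY_i)\Big|=O_p\big(\sqrt{sNT\ln T}+T\ln T+N/T^2\big).\tag{13}$$
If $s=O(T^{-c})$, this is $o_p(\sqrt{NT}+N/T)$.

(2). *Localization.* By *Lemma 1*, $\|\widehat MF\|\le C$ with high probability. On the set of such projections, *Lemma 2* gives
$$EG(P)\le N(\hat r+1)+CN/T-cN\|MF\|^2,\tag{14}$$
while $EG(P)=N(\hat r+1)+O(N/T)$ on $\mathcal P_0$. Applying (13) to $G_i$ shows that $\|\widehat MF\|\le T^{-1/20}$ with high probability.

Let $\widehat P_0$ project onto $\operatorname{span}F\oplus(\operatorname{range}\widehat P\cap F^\perp)$. Then $\|\widehat P-\widehat P_0\|\le C\|\widehat MF\|/\sqrt T$.

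(3). *Comparison.* Consider pairs with $\|MF\|\le T^{-1/20}$, $P_0\in\mathcal P_0$ and $\|P-P_0\|\le T^{-1/2}$. In every $L^k$,
$$\pi_i/\sqrt T=b_i'\xi_i+\kappa_i+O(T^{-1/20}),\qquad d_i/T=D_i+O(T^{-1/2}).$$
Hence $\|G_i(P)-K_i(P_0)\|_{L^2}=O(T^{-1/20})$. By (13), uniformly over these pairs,
$$G(P)-EG(P)=K(P_0)-EK(P_0)+o_p(\sqrt{NT}+N/T).\tag{15}$$
In case (a), $N/T=o(\sqrt{NT})$, and the claim follows from (14) and (15).

In case (b), (12) makes the right side of (15) $o_p(N/T)$. By (14), $\hat\alpha=\sqrt T\widehat MF$ is then bounded with high probability, so $\|\widehat P-\widehat P_0\|=O_p(1/T)$. *Lemma 2* gives
$$T\{G(\widehat P)/N-\hat r-1\}\le\Psi(\widehat P_0)+o_p(1).$$
Conversely, take a maximizer of $\Psi$ and its maximizing $\alpha$, which is bounded. In its range, replace the direction $F$ by $F-\alpha/\sqrt T$. The projection moves by $O(1/T)$ and now satisfies $\sqrt TMF=\alpha+O(1/T)$. Its value of $T\{G/N-\hat r-1\}$ is therefore $\max\Psi+o_p(1)$. □

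### Theorem 1

*Proof:* (1). *Reduction to the look-ahead.* Suppose that $\lambda\ge T^{-1}\|W'(I-\Pi)e\|_\infty$. Comparing the Lasso objective at $\widehat B$ and $B_h$, and using (5), gives
$$\mathcal E_h(\lambda)\le\mathcal L_h+T^{-1}\|\widehat MFA_h\|^2+4\lambda\|B_h\|_1 .$$
The middle term is $o_p(1)$ by *Lemma 1*, which also holds in case (d). The norm $\|B_h\|_1$ is bounded by *A.2*.

By Gaussian concentration, $T^{-1}\|W'e\|_\infty=o_p(1)$, and with high probability all columns of $W$ have norm at most $C\sqrt T$. The required lower bound on $\lambda$ is thus at most $o_p(1)+C\sqrt{\mathcal L_h}$. It suffices to show $\mathcal L_h\xrightarrow{p}0$.

In case (b), $e$ is standard normal and independent of $\widehat F$, so $E\mathcal L_1\le\hat r/T$.

(2). *Reduction to one direction.* Pad $e$ with zeros to length $T$, and let $\iota_t$ be the coordinate vectors. Then
$$\|\widehat Pe\|^2\le T\mathcal L_h\le\frac{\|\widehat Pe\|^2}{1-\sum_{t>T-h}\|\widehat P\iota_t\|^2},\tag{16}$$
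where the second inequality requires a positive denominator.

Let $\mathbb S$ be spanned by the columns of $F_{(k)}$, $0\le k\le\ln^2T$, and by $\xi_j,\nu_j$, $j\in\mathcal J$. By (8), every $\beta_i$ lies within $T^{-2}$ of $\mathbb S$ for large $T$.

The scaled Gram matrix of these $O(\ln^2T)$ vectors has entries of variance $O(1/T)$, and its mean has eigenvalues bounded away from zero. Their inner products with $e$ have second moments $O(T)$. Hence the projections of $e/\sqrt T$ and of the last $h$ coordinate vectors onto $\mathbb S$ are $o_p(1)$.

Let $\mathcal D$ consist of the factor path, the $\varepsilon_t$ and $(\Xi_j)_{j\in\mathcal J}$. It determines $e$ and $\mathbb S$. By (16), it suffices to show that $\|\widehat P\phi\|\xrightarrow{p}0$ for any $\mathcal D$-measurable unit vector $\phi\perp\mathbb S$.

In case (c), this follows from *Lemma 1*. In case (d), the conditional law of $\widehat P$ is invariant under rotations fixing $\mathbb S$, so $E(\|\widehat P\phi\|^2\mid\mathcal D)\le\hat r/\dim\mathbb S^\perp$.

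For case (a), pass to subsequences so that one of two regimes holds.

- If $N\le T^{5/4}$, set $Y_i=G_i$, $\mathcal P=\{P:\|MF\|^2\le C_0n/N\}$, $\widetilde P=\widehat P$ and $\tau=T^{4/5}$.
- If $N>T^{5/4}$, set $Y_i=K_i$, $\mathcal P=\mathcal P_0$ and $\widetilde P=\widehat P_0$. Let $\tau/\sqrt{NT}\to0$ slowly enough.

Write $Y=\sum_iY_i$ and
$$\mathcal N=\{P\in\mathcal P:Y(P)\ge\max\nolimits_{\mathcal P}Y-\tau\}.$$
Let $w$ be uniform on the unit sphere of $\mathbb R^T$ and independent of the data.

(3). *The direction $\phi$ can be replaced by $w$.* Let $\phi^*$ be the normalized projection of $w$ onto $\mathbb S^\perp$, so that $\|\phi^*-w\|=o_p(1)$. Let $O=I-2qq'$, with $q\perp\mathbb S$, be the reflection exchanging $\phi$ and $\phi^*$.

Replace each $\xi_i$ by $O\xi_i$, and mark the new panel by a superscript $O$. Given $\mathcal D$ and $w$, its law is unchanged. We claim that
$$O\widetilde PO\in\mathcal N^O\quad\text{with high probability}.\tag{17}$$

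In the first regime, $x_i^O=Ox_i$ and
$$z_i^O-Oz_i=2q(q'z_i)-2S_iq(q'\xi_i).$$
With high probability, $\max_i(|q'z_i|+|q'\xi_i|)\le C\sqrt{\ln T}$. Expand $S_i$ in powers of $S$. The matrix with columns $\delta_i(z_i^O-Oz_i)$ is then a geometrically convergent sum of rank-one matrices, so its nuclear norm is at most $C\|\delta\|\sqrt{\ln T}$.

Keeping the same $\delta$ and using *Lemma 1*, we obtain
$$G^O(O\widehat PO)\ge G(\widehat P)-Cn\sqrt{\ln T/T}.$$
The same holds with the two panels exchanged. The error is $o(\tau)$, which proves (17).

In the second regime, $\kappa_i^O-\kappa_i=O(T^{-1/2})$ in every $L^k$, conditionally on $\mathcal D$ and $w$. So for $i\notin\mathcal J$, the difference $K_i^O(OPO)-K_i(P)$ has $L^2$ norm $O(T^{-1/2})$. Its mean is $O(1/T)$, since both terms have mean $\hat r+1+O(1/T)$.

For $i\in\mathcal J$ the difference is uniformly $o_p(1)$, because $O\xi_i=\xi_i$. By (13),
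$$\sup_P|K^O(OPO)-K(P)|=o_p(\sqrt{NT}).$$
Together with *Lemma 3(a)*, this proves (17).

Since $\|\widetilde P\phi\|=\|O\widetilde PO\phi^*\|$, it remains to show
$$E\max_{P\in\mathcal N}\|Pw\|^2\to0 .\tag{18}$$

(4). *Near-maximizers miss a random direction.* We resample part of the panel, in the spirit of the perturbation arguments in Chatterjee (2014).

Draw fresh standard normal vectors $\Xi_1^*,\dots,\Xi_k^*$. Realize $w$, up to sign, as the top eigenvector of
$$\Sigma^*=\sum_{j=1}^k\xi_j^*\xi_j^{*\prime}-kI .$$
Let $P^*\in\mathcal N$ maximize $\|Pw\|$. Now insert the fresh vectors at $k$ distinct, uniformly chosen positions of the panel. This leaves the law of the panel unchanged.

Evaluate the new criterion at $P^*$, and average over the positions. With $\bar Y(P;\Xi)=\operatorname{avg}Y_i(P;\Xi)$, we get
$$E\max Y\ge(1-k/N)(E\max Y-\tau)+E\sum_j\bar Y(P^*;\Xi_j^*).$$
Therefore
$$E\sum_{j=1}^k\bar Y(P^*;\Xi_j^*)\le\tau+\frac kNE\max_{\mathcal P}Y .\tag{19}$$

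In the first regime take $k=1$. The right side is $o(T)$, by *Lemma 1* and the bound $G\le\sum_i\|\xi_i\|^2$. By (9), the left side is at least $TE\|P^*w\|^2-o(T)$. This gives (18).

In the second regime take $k=\lfloor\varrho N\rfloor$, with $\varrho\in(0,1)$ fixed. By (12), the right side of (19) is at most
$$k(\hat r+1)+(C\varrho+o(1))\sqrt{NT}.$$
For the left side, put $Q(P)=P+\operatorname{avg}b_ib_i'/D_i$. Then
$$\bar K(P;\Xi)=\xi'Q(P)\xi+2\operatorname{avg}\frac{\kappa_ib_i'\xi}{D_i}+\operatorname{avg}\frac{\kappa_i^2}{D_i}.$$
The middle term contributes zero, since changing the sign of $\Xi_j^*$ does not change $P^*$. For each $i$, $\sum_j\kappa_i(\Xi_j^*)^2=k\omega_i+O(\sqrt k+k/T)$ in $L^1$. Also $\operatorname{tr}Q+\operatorname{avg}\omega_i/D_i=\hat r+1$. The left side of (19) is therefore
$$k(\hat r+1)+E\operatorname{tr}\{Q(P^*)\Sigma^*\}+o(\sqrt{NT}).$$

Rotation invariance and $E\operatorname{tr}\Sigma^*=0$ give
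$$E(\Sigma^*\mid ww')=\bar\mu\Big(ww'-\frac{I-ww'}{T-1}\Big),$$
where $\bar\mu$ is the mean top eigenvalue. We have $\bar\mu\ge c\sqrt{kT}$: take the Rayleigh quotient at $(1,s'/\|s\|)'/\sqrt2$, where $s$ is the first column of $\Sigma^*$ below the diagonal. Its mean is $E\|s\|+(T-2)/2$.

Since $Q(P)\succeq P$, it follows that $E\|P^*w\|^2\le C\sqrt\varrho+o(1)$. Letting $\varrho\to0$ proves (18). □

### A limiting operator

Let $\mathbb H$ be the closed linear span of $\{f_t\}$ in $L^2$. Let $L$ be its unitary lag operator, and $L_\gamma=L(1-\gamma L)^{-1}$. For $\psi\in\mathbb H$, put $\psi_{[T]}=T^{-1/2}(L^{-t}\psi)_{t=1}^T$.

By the ergodic theorem, inner products of such vectors converge to those in $\mathbb H$. The matrices $S$ and $S'$ act on them as $L$ and $L^{-1}$, up to $o_p(1)$.

An orthonormal basis of $f_0^\perp$ is
$$u_j=f_{-j}-\theta f_{1-j}\quad(j\ge1),\qquad u_j=-\zeta_{1-j}\quad(j\le0).$$
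The compression $J$ of $L$ to $f_0^\perp$ satisfies
$$Ju_j=u_{j+1}\quad(j\ne0),\qquad Ju_0=\theta u_1 .\tag{20}$$

Under *A.3*, set $q_\gamma=(1+\gamma)L_\gamma f_0$, $\bar q=E(\Lambda^2q_\gamma)$ and
$$\mathcal A=E\Big[(1+\gamma)\Big(L_\gamma+L_\gamma^*-\frac2{1-\gamma}\Big)\Big],\qquad \mathcal V=E\big[\Lambda^2(q_\gamma-\bar q)\otimes(q_\gamma-\bar q)\big].$$
These expectations are over $(\gamma,\Lambda)$. We have $\mathcal A\preceq0$, and $\mathcal V$ is positive and of trace class. Let $\mathcal H$ be the compression of $\mathcal A+v\mathcal V$ to $f_0^\perp$.

**Lemma 4** In the setting of *Theorem 2*, suppose that $\mathcal H\psi=\mu\psi$ with $\mu>0$ and $\|\psi\|=1$. Then, with high probability,
$$\sqrt{\mathcal L_h}\ge|\langle\psi,f_{h-1}\rangle|-C\hat r^{-1/2},$$
where $C$ does not depend on $\hat r$.

*Proof:* Write $m=\hat r\ge2$. All constants in this proof are independent of $m$, and $T\to\infty$ with $m$ fixed.

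(1). *Simplifying the criterion.* We have $\|b_i\|^2\le C/m$, $|t_1|+|t_2|\le Cm$ and $\ell=\gamma_i\omega_i+O(1/m)$. So the maximizing $\alpha$ in $\Psi$ has norm at most $C\sqrt m$. For such $\alpha$, expanding $1/D_i$ in (10) gives
$$H_i(P,\Lambda_i\alpha)=\frac{(t_1-2\gamma_i\omega_i)^2+t_2}{\omega_i}-\Big\|\Lambda_i\alpha-\frac{t_1b_i}{\omega_i}\Big\|^2+O(1).\tag{21}$$

(2). *Near-maximizers vary slowly.* Put $\Delta_i=m/(1-\gamma_i)+t_1$ and $\Delta=\operatorname{tr}P(I-S)$. The symmetric part of $U_i=(1-\gamma_i)^{-1}I-S_i$ is Toeplitz, with symbol
$$\frac{(1+\gamma_i)(1-\cos x)}{(1-\gamma_i)(1-2\gamma_i\cos x+\gamma_i^2)} .$$
Hence $c\Delta\le\Delta_i\le C\Delta$. Since $t_1\le m/(1+\gamma_i)$, we also have
$$m^2/(1-\gamma_i)^2-t_1^2\ge2m\gamma_i\omega_i\Delta_i .$$
Let $\Psi_*=\operatorname{avg}m^2/\{(1-\gamma_i)^2\omega_i\}$. As $E\gamma>0$, (21) gives
$$\Psi(P)\le\Psi_*-cm\Delta+Cm .$$

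The symmetric part of $I-S$ has $m$ eigenvalues that are $o(1)$. So its quadratic form is $o(1)$ on the unit sphere of some $(m-1)$-dimensional subspace of $F^\perp$. Adding $F$ gives $P\in\mathcal P_0$ with $\Delta\le3$ and $\Psi(P)\ge\Psi_*-Cm$. By *Lemma 3(b)*, $\widehat P_0$ has $\Delta\le C$ with high probability.

(3). *Linearization.* Suppose that $\Delta\le C$. From $\|S_i\|\le(1-\gamma_i)^{-1}$ we get
$$\|U_iP\|_F^2+\|U_i'P\|_F^2\le C\Delta_i ,$$
and hence $t_2=-m/(1-\gamma_i)^2+O(1)$. The first term of (21) is then a constant not depending on $P$, minus $2m(1+\gamma_i)\Delta_i$, plus $O(1)$. Also,
$$t_1b_i/\omega_i=-\sqrt{mv}\,\Lambda_iM(q_{\gamma_i})_{[T]}+O(m^{-1/2}).$$
Let $\mathcal A_T$ and $\mathcal V_T$ be the sample versions of $\mathcal A$ and $\mathcal V$. They use $S_i$, the vectors $(q_{\gamma_i})_{[T]}$ and their $\Lambda_i^2$-weighted mean. Maximizing over $\alpha$ gives
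$$\Psi(P)=\text{constant}+m\operatorname{tr}P(\mathcal A_T+v\mathcal V_T)+O(1).$$
A maximizer of this trace over $\mathcal P_0$ also has $\Delta\le C$, since $\operatorname{tr}\mathcal V_T\le C$. Thus $\widehat P_0$ maximizes the trace up to $C/m$.

(4). *Conclusion.* Let $(\mu_j,\psi_j)$ be the eigenpairs of the compression of $\mathcal A_T+v\mathcal V_T$ to $F^\perp$, in decreasing order. The subspace in step (2) shows that $\mu_{m-1}\ge-o(1)$.

By (8), each $(q_{\gamma_i})_{[T]}$ lies within $C\bar\gamma^{m/2}$ of the span of $m-1$ lags of $F$. As $\mathcal A_T\preceq0$, this gives $\sum_{j\ge m}\mu_j^+\le C/m$. Step (3) now yields
$$\sum_j\mu_j^+\|(I-\widehat P_0)\psi_j\|^2\le C/m .$$

By the ergodic theorem, $\psi_{[T]}$ is an approximate eigenvector with eigenvalue $\mu$. It therefore lies within $o_p(1)$ of the span of those $\psi_j$ with $\mu_j>\mu/2$. Hence $\|\widehat M\psi_{[T]}\|^2\le C/m$ with high probability.

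Finally, $e_t=f_{t+h-1}-\theta^{h-1}f_t+\varepsilon_{t+h}$, so $\psi_{[T]}'e/\sqrt T\xrightarrow{p}\langle\psi,f_{h-1}\rangle$. Apply the first inequality in (16). □

### Theorem 2(a)

*Proof:* For $\theta=0$, use the orthonormal basis $\{f_{-j}:j\neq0\}$. The off-diagonal entries of $\mathcal A$ are $E[(1+\gamma)\gamma^{|j-k|-1}]>0$.

The entries of $\mathcal V$ vanish unless $j,k\ge1$. In that case they are weighted covariances of $(1+\gamma)\gamma^{j-1}$ and $(1+\gamma)\gamma^{k-1}$. Both functions increase in $\gamma$, so these entries are nonnegative. Moreover,
$$\langle\mathcal Hf_{-1},f_{-1}\rangle=vs_\gamma^2-2E[(1+\gamma)/(1-\gamma)]>0 .$$
Since $\mathcal A\preceq0$ and $\mathcal V$ is compact, the top of the spectrum of $\mathcal H$ is a positive eigenvalue.

Taking absolute values of coordinates cannot lower the Rayleigh quotient, so there is a nonnegative top eigenvector $\psi$. The eigenvalue equation makes all its coordinates strictly positive. Thus $\langle\psi,f_{h-1}\rangle>0$, and *Lemma 4* proves the claim for large $\hat r$. □

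### Theorem 2(b)

*Proof:* Let $\gamma$ take the values $0$ and $\gamma_*$ with equal probability, and put $v=10/(23\gamma_*^2)$. As $\gamma_*\to0$,
$$(q_{\gamma_*}-q_0)/\gamma_*\to f_{-1}+f_{-2},$$
and the projection of this limit onto $f_0^\perp$ is $(1+\theta)u_1+u_2$.

Let $\gamma_*\to0$ and then $\theta\to1$. By (20), the matrix of $\mathcal H$ in the basis $(u_j)$ converges in norm to
$$J_1+J_1^*-2+\tfrac5{46}(2u_1+u_2)\otimes(2u_1+u_2),$$
where $J_1$ is the bilateral shift. This is a rank-one perturbation of a nonpositive operator, so it has at most one positive eigenvalue.

Substitution shows that
$$\psi_j=2(2/3)^{|j-1|}+(2/3)^{|j-2|}$$
is an eigenvector with eigenvalue $1/6$. It satisfies
$$\frac{\psi_0^2}{\|\psi\|^2}=\frac{256/81}{113/5}=\frac{1280}{9153}>\frac18 .$$
A simple isolated eigenpair is continuous in the operator norm, and $\langle\psi,f_1\rangle=-\psi_0$. Fix $\theta$ close to one, then $\gamma_*$ small, and then $\hat r$ large. *Lemma 4* gives the claim. □

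### Theorem 3

*Proof:* (1). *The criterion.* With $\gamma_i=0$ and $\Lambda_i=1$, the maximum of (10) is attained at $\alpha=Rb/D+(t_1-\ell)b$. Hence
$$\Psi=(t_1-\ell)^2+\frac{t_2+4\ell^2}{D}-\frac{2+4b'R^2b+\|Rb\|^2}{D^2},\qquad \ell=\frac{b'Rb}{D}.\tag{22}$$
A projection in $\mathcal P_0$ is determined by a unit vector $g\perp F$ in its range.

In this proof, $J$ denotes the compression of $S$ to $F^\perp$, and $u_j$ denotes $(u_j)_{[T]}$ projected onto $F^\perp$. Orthonormality and (20) then hold up to $o_p(1)$. Put
$$g_j=g'u_j,\qquad m_0=\|Jg\|^2,\qquad m_1=g'Jg,\qquad m_2=g'J^2g .$$
Up to $o_p(1)$, uniformly in $g$, we have $b=\sqrt2(u_1-g_1g)$ and
$$
\begin{aligned}
D&=3-2g_1^2,\qquad t_1=-\theta-m_1,\qquad t_2=-\theta^2-2m_2+m_1^2,\\
b'Rb&=2\{g_1^2m_1-g_1(g_2+\theta g_0)\},\\
b'R^2b&=2\{g_1^2m_2-g_1(g_3+\theta g_{-1})-(\theta g_0-g_1m_1)(g_2-g_1m_1)\},\\
\|Rb\|^2&=2\{1-2g_1^2+g_1^2m_0-(g_2-g_1m_1)^2\}.
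\end{aligned}\tag{23}
$$

(2). *A test vector.* Let $k$ be the normalized vector $(\cos(\pi t/2))_t$. It is asymptotically orthogonal to $F$ and to each $u_j$. Take $g=\sqrt{1/3}\,u_1+\sqrt{2/3}\,k$, adjusted by $o_p(1)$ to be a unit vector in $F^\perp$.

In the limit, $D=7/3$, $m_0=1$, $m_1=0$ and $m_2=-2/3$. So (22) equals $2/7+4\theta^2/7$. By *Lemma 3(b)*,
$$\Psi(\widehat P_0)\ge2/7-o_p(1).\tag{24}$$

From now on $g$ is the vector of $\widehat P_0$. We show that $g_0^2+g_{-1}^2\ge c$ with high probability, for some $c>0$.

Suppose not. Then we can select a subsequence and outcomes along which all the $o_p(1)$ terms above tend to zero and $g_0,g_{-1}\to0$. Passing to a further subsequence, every $g_j$ and $m_j$ converges. We use the same symbols for the limits, so that $\sum_jg_j^2\le1$.

(3). *First-order conditions.* The function of $g$ defined by (22) and (23) has uniformly bounded first and second derivatives on the unit ball. At a near-maximizer on the sphere, its gradient is therefore a bounded multiple of $g$ plus $o(1)$.

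Let $\Psi_1$ and $\Psi_2$ be its limiting partial derivatives in $m_1$ and $m_2$. Then
$$\Psi_2=-2/D-8g_1^2/D^2\ne0 .$$
Pair the gradient with $u_j$ for $j\le-1$. The derivative through $m_0$ is a multiple of $g_j$, with the same coefficient for each such $j$. So for some real $\mu$,
$$\Psi_1(g_{j-1}+g_{j+1})+\Psi_2(g_{j-2}+g_{j+2})=\mu g_j\qquad(j\le-2),\tag{25}$$
$$\Psi_1(g_{-2}+g_0)+\Psi_2(g_{-3}+\theta g_1)+8\theta g_1/D^2=\mu g_{-1}.\tag{26}$$

Since $g_0=g_{-1}=0$, (25) is an eigenvalue equation for a Toeplitz operator on a half-line. A self-adjoint Toeplitz operator with a bounded nonconstant symbol has no eigenvalues (Hartman and Wintner (1954)). Hence $g_j=0$ for all $j\le0$.

Equation (26) now reads $\theta g_1(2-4g_1^2)/D^2=0$. As $\theta\ne0$, either $g_1=0$ or $g_1^2=1/2$.

(4). *Both cases contradict (24).* Let $k$ be a unit vector orthogonal to $F$ and $u_1$, with $k'u_0\to0$. Projecting $(J+J')k$ onto $k$ and $u_1$ gives, in the limit,
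$$4(k'Jk)^2+(k'u_2)^2\le1+\|Jk\|^2+2k'J^2k .\tag{27}$$

If $g_1=0$, apply (27) with $k=g$. Then
$$\Psi=(\theta+m_1)^2+\frac{m_1^2-2m_2-\theta^2}3-\frac{4-2g_2^2}9\le\frac29+2|\theta|+\frac23\theta^2<\frac27 .$$

If $g_1^2=1/2$, change sign if necessary and write $g=(u_1+k)/\sqrt2$. Put $k_2=k'u_2$, $n_1=k'Jk$ and $n_2=k'J^2k$. Then $m_0=(1+\|Jk\|^2)/2$, and substitution in (22) gives
$$\Psi=\frac98n_1^2+\frac14n_1k_2+\frac18k_2^2-n_2-\frac12-\frac{m_0}4+\frac{\theta(3n_1+k_2)+\theta^2}2 .$$
By (27), $-n_2\le m_0-2n_1^2-k_2^2/2$. Using $m_0\le1$ and $2n_1k_2\le n_1^2+k_2^2$, we obtain
$$\Psi\le\frac14-\frac{3n_1^2+k_2^2}4+\frac{\theta(3n_1+k_2)+\theta^2}2\le\frac14+\frac32\theta^2<\frac27 .$$

Thus $g_0^2+g_{-1}^2\ge c$ with high probability. The $\varepsilon_t$ are independent of $g$, so (16) gives
$$\mathcal L_2\ge g_0^2-o_p(1),\qquad \mathcal L_3\ge(g_{-1}+\theta g_0)^2-o_p(1).$$
This proves the theorem. □
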